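# A solvable wide autoencoder where overfitting acts as an information bottleneck and sub-Gaussian constants decide what is learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear autoencoders can pick up latent structure that PCA misses. In the spiked cumulant model this has been analyzed for a single hidden neuron, with the empirical risk treated by the replica method. We rigorously solve empirical risk minimization for wide winner-take-all autoencoders, for a general finite-dimensional latent law hidden in high-dimensional Gaussian noise.

With $K\to\infty$ neurons and $n\asymp Kd/\log K$ samples in dimension $d$, the best training loss compatible with a representation is its distortion plus $2T$ times its mutual information with the latents, up to an explicit offset and $o(1)$. No regularizer is present, and the temperature $T$ is an explicit function of the sample size. Learning starts at a sharp threshold set by the sub-Gaussian constant of the latents. In the spiked cumulant model with a Gaussian visible latent, we obtain the exact threshold for the hidden spike under any dependence that leaves the latents uncorrelated.

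We also compute the test loss of the tied-weight network up to $o(1)$. Learned structure always lowers it, but only by a bounded amount, next to a term of order $\log K$ that ignores the latents.

## 1 Introduction

Linear autoencoders perform PCA [1], so we know exactly which features they learn. Much less is known for nonlinear ones. Existing theory covers the dynamics and generalization of networks with few neurons [2, 3], the population risk of two-layer compressors [4, 5], and mean-field limits of bottleneck networks [6].

Conde Mendes et al. [7] showed that a single nonlinear neuron can correlate with a direction that is absent from the covariance, while having a larger test loss than PCA. Their analysis of the empirical risk assumes replica symmetry. They leave open networks with many neurons and general dependence between the latents, and they ask when the test loss can be trusted.

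In this work we address these three questions for a class of wide autoencoders. Its non-convex empirical risk can be minimized exactly in the high-dimensional limit, and the answer is a convex problem in the latent space.

**The data model.** We observe $n$ independent samples in $\mathbb R^{d+r}$,
$$x_\mu=Uy_\mu+g_\mu .\tag{1}$$
The unknown matrix $U$ has $r$ orthonormal columns, with $r$ fixed. The noise $g_\mu$ is standard Gaussian on their orthogonal complement and independent of $y_\mu\sim P$. We assume only that $P$ is centered and has a density and a finite second moment.

The spiked cumulant model [7, 8, 9] with orthonormal spikes is the case $U=[u,v]$ and
$$y_u=\lambda+z_1,\qquad y_v=\frac{\nu+z_2}{\sqrt{1+\beta_\nu}},\qquad \beta_\nu=\mathbb E\nu^2 .\tag{2}$$
Here $z_1,z_2$ are independent standard Gaussians, independent of the centered latents $(\lambda,\nu)$. If $\mathbb E\lambda\nu=0$, the covariance carries no trace of $v$. The *correlation exponent* $k^\star$ of [7] is the least $k$ with $\mathbb E\lambda^k\nu\ne0$.

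**The wide autoencoder.** The hidden layer has a fixed number $L$ of groups of $K$ neurons. One neuron fires in each group:
$$\hat x=\sum_{i=1}^L w_{i,\sigma_i(x)},\qquad \mathcal L_n=\frac1n\sum_{\mu=1}^n|x_\mu-\hat x_\mu|^2 .\tag{3}$$
The weights and the encoder $\sigma:\mathbb R^{d+r}\to[K]^L$ are unrestricted. This is additive quantization [10]. For $L=1$ the class contains every autoencoder with a $K$-valued code, whatever its encoder and decoder networks, and minimizing $\mathcal L_n$ is the $K$-means problem.

The closest analogue of the network in [7] is the *tied network*
$$\hat x=W\operatorname{hardmax}(W^\top x),\qquad |w_1|=\dots=|w_K|=s .\tag{4}$$
Here hardmax is the indicator vector of the largest entry, and both the columns $w_j$ of $W$ and their common norm $s$ are trained.

**Sample size as a temperature.** Throughout, $d\to\infty$ and $K\to\infty$ with $K\le d^{O(1)}$, and
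$$n=\Big\lfloor\frac{\alpha Kd}{2\log K}\Big\rfloor$$
for a fixed $\alpha>0$. Let $\psi(t)=t-\log(1+t)$, and define positive numbers $\gamma,T,\tau$ by
$$\psi(\gamma)=\alpha,\qquad T=1+\frac1\gamma,\qquad \tau^2=\frac{1+\gamma}{\alpha}.\tag{5}$$
As $\alpha$ grows, $T$ decreases from $\infty$ to $1$. Our first key result is Theorem 3.1:

> **Unregularized training selects the representation that minimizes distortion $+\,2T\times$ information.**

This objective is imposed by hand in deterministic annealing [11] and in variational autoencoders [12]. Still and Bialek [13] found, perturbatively and for a different clustering objective, that finite sampling shifts such a temperature. Here the whole penalty comes from overfitting: capacity spent on the latents is no longer available for fitting noise.

The closest high-dimensional results concern clustering of well-specified Gaussian mixtures [14, 15, 16]. In particular, Banks et al. [14] bound the $K$-means objective on pure noise by a first moment. In our model the latents contribute $O(1)$ next to a noise term of order $\log K$, so bounds that match only to leading order would not determine what is learned.

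**Definition 1.1 (Sub-Gaussian constant).** For a random vector $y$, let $\operatorname{sg}(y)\in[0,\infty]$ be the least $t$ such that $\mathbb E e^{\langle\theta,y\rangle}\le e^{t|\theta|^2/2}$ for all $\theta$.

This constant is at least the top eigenvalue of the covariance, and it depends on cumulants of all orders. Our second key result, in Section 4, is:

> **PCA responds to variances. The wide autoencoder starts learning exactly when $T$ falls below $\operatorname{sg}(y)$.**

**Validation.** Reconstruction error can be a poor guide to representation quality [7, 17]. In Section 5 we split the test loss of the trained network (4) into a part due to the noise and a part due to the learned structure. The second part has the right sign for every $P$, but the first dominates it.

## 2 Rate–distortion baseline

For a law $Q$ of a pair $(y,a)\in\mathbb R^r\times\mathbb R^r$ with first marginal $P$, set
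$$\mathcal F_T(Q)=\mathbb E_Q|y-a|^2+2T\,I_Q ,$$
where $I_Q$ is the mutual information between $y$ and $a$. For a law $\pi$ on $\mathbb R^r$, set
$$\rho_T(y,a)=e^{(\langle a,y\rangle-|a|^2/2)/T},\qquad Z_\pi(y)=\int\rho_T(y,a)\,\pi(da),$$
and let $Q^\pi=(\rho_T/Z_\pi)\,P\otimes\pi$. The following facts are classical [18, 19]. A proof is included in Appendix A.

**Proposition 2.1 (The convex problem).** For each $T>0$, the concave functional $\pi\mapsto\mathbb E\log Z_\pi(y)$ has a unique maximizer $\pi_T$, with value $\Phi_T$. A law $\pi$ equals $\pi_T$ if and only if
$$\mathbb E\big[\rho_T(y,a)/Z_\pi(y)\big]\le1\quad\text{for all }a\in\mathbb R^r.\tag{6}$$
The unique minimizer of $\mathcal F_T$ is $Q_T=Q^{\pi_T}$. Its second marginal is $\pi_T$, and $\mathcal F_T(Q_T)=\mathbb E|y|^2-2T\Phi_T$.

We write $M_T=\int aa^\top\pi_T(da)$. For $y\sim\mathcal N(0,\Sigma)$, condition (6) gives $\pi_T=\mathcal N(0,(\Sigma-T\,\mathrm{Id})_+)$. On Gaussian data the problem is therefore PCA with a threshold.

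## 3 Wide autoencoder: empirical risk minimization

The *representation* of a network is the joint empirical law of the latents and their reconstructions:
$$\hat Q=\frac1n\sum_\mu\delta_{(y_\mu,\,U^\top\hat x_\mu)} .$$
We remove from the training loss an offset that does not depend on the network:
$$\mathcal E=\mathcal L_n-\frac1n\sum_\mu|g_\mu|^2+2L\tau^2\log K .$$
Networks may depend arbitrarily on the data and on extra randomness. All limits are in probability, and convergence of laws is weak convergence.

**Theorem 3.1 (Exact solution of the ERM).** For the model (1) and the class (3), the following hold.

**(a)** Every sequence of networks with $\hat Q\to Q$ satisfies $\mathcal E\ge\mathcal F_T(Q)-o_P(1)$. If $\mathcal F_T(Q)=\infty$, this means $\mathcal E\to\infty$.

**(b)** If $\mathcal F_T(Q)<\infty$, some sequence of networks has $\hat Q\to Q$ and $\mathcal E\to\mathcal F_T(Q)$.

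**(c)** The global minimum is
$$\min\mathcal L_n=\frac1n\sum_\mu|x_\mu|^2-2L\tau^2\log K-2T\Phi_T+o_P(1).\tag{7}$$
Every sequence of networks within $o_P(1)$ of this minimum satisfies $\hat Q\to Q_T$ and
$$\Big\|\frac1n\sum_\mu\hat x_\mu\hat x_\mu^\top-UM_TU^\top\Big\|_{\rm op}\to0 .\tag{8}$$
For $L=1$, formula (7) also holds for the minimum over tied networks (4).

The complete proof is in Appendix B.

*Idea of the proof.* Take $L=1$. Assignments of samples to neurons with representation $Q$ number about $e^{n(\log K-I_Q)}$. The noise energy captured by a fixed assignment is a $\chi^2$ variable with $Kd$ degrees of freedom. It exceeds $(1+t)Kd$ with probability about $e^{-Kd\psi(t)/2}$. Balancing the two exponents gives
$$\psi(t)=\alpha\,(1-I_Q/\log K).$$
Since $\psi'(\gamma)=1/T$, each nat of information costs $2T$ in loss.

The main work is to show that this first-moment bound is attained up to $o(1)$. We plant the cells of the assignment one at a time, each just below its own detection threshold. Planting one cell barely moves the law of the noise in Wasserstein distance. These errors add up by the triangle inequality, so we never have to control the $K\times K$ overlap matrix of two assignments. ∎

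The argument borrows the planting method [20, 21] and truncated second moments [14, 22]. A similar reduction to a random energy model appears in the replica analysis of small submatrices of large average [23].

**About recovery.** We call a direction $e\in\mathbb R^r$ *learned* if $e^\top M_Te>0$. By (8), this holds exactly when $Ue$ has a non-vanishing projection on the eigenvectors of $\frac1n\sum_\mu\hat x_\mu\hat x_\mu^\top$ whose eigenvalues do not vanish. If $M_T\succ0$, the top $r$ eigenvectors recover the whole latent subspace, with cosines tending to one. Reading them off requires no knowledge of $U$ or $P$.

**Remark on the width.** The theorem covers overcomplete networks with $K\gg d$. It also allows $K$ to grow arbitrarily slowly. By a diagonal argument, (7) and (8) therefore hold for minimizers to any prescribed accuracy at a large fixed width, where $n=O(d)$.

## 4 Wide autoencoder: recovery of the hidden spike

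Let $\alpha_\star(t)=\psi(1/(t-1))$ be the sample ratio at which the temperature equals $t$. We set $\alpha_\star(\infty)=0$, and $\alpha_\star(t)=\infty$ for $t\le1$. The results of this section are proved in Appendix A.

**Corollary 4.1 (Onset of learning).** Some direction is learned if and only if $\alpha>\alpha_\star(\operatorname{sg}(y))$. Every unit vector $e$ with $\operatorname{sg}(\langle e,y\rangle)>T$ is learned.

No visible spike is needed. On data with identity covariance, any direction with nonzero skewness or positive excess kurtosis is learned at a finite $\alpha$.

We now turn to the model (2), with $\lambda\sim\mathcal N(0,\beta)$, $\beta>0$ and $\mathbb E\lambda\nu=0$. Put $\kappa=\beta/(1+\beta)$. Let $\nu_{a,T}$ denote the hidden latent when $\lambda$ is instead drawn from $\mathcal N(a,\kappa+\kappa^2T)$ and the conditional law of $\nu$ given $\lambda$ is kept. Consider the condition
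$$(C_T):\quad\begin{cases}\operatorname{sg}(\nu_{a,T})\le T(1+\beta_\nu)-1\ \text{ for all }a\in\mathbb R,& \text{if }1\le T\le1+\beta,\\ \operatorname{sg}(y)\le T,& \text{if }T>1+\beta.\end{cases}$$

**Theorem 4.2 (Sharp threshold for the hidden spike).** Let $T_v=\inf\{T\ge1:(C_T)\text{ holds}\}$. The spike $v$ is learned if and only if $\alpha>\alpha_v:=\alpha_\star(T_v)$. Moreover:

1. If $k^\star<\infty$, then $T_v=\operatorname{sg}(y)>1+\beta$.
2. If $\alpha_v=\infty$, then almost surely $\mathbb E[\nu|\lambda]=0$, $\mathbb E[\nu^2|\lambda]=\beta_\nu$ and $\mathbb E[\nu^3|\lambda]=0$.
3. If $\lambda$ and $\nu$ are independent, then $T_v=(1+\operatorname{sg}(\nu))/(1+\beta_\nu)$.
4. If $\alpha_v<\infty$, then $M_T\succ0$ for all large $\alpha$, so the plane of the two spikes is recovered exactly.

| Hidden latent | $k^\star$ | Learned | Threshold $\alpha_v$ |
|---|---|---|---|
| Any law with finite exponent | $2\le k^\star<\infty$ | ✓ | less than $1-\log2\approx0.307$ |
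| $\nu=\lvert\lambda\rvert\xi$ | $\infty$ | ✓ | $\sqrt3-1-\frac12\log3\approx0.183$ |
| Independent, skewed | $\infty$ | ✓ | finite |
| Independent, not sub-Gaussian | $\infty$ | ✓ | $0$ |
| $\nu=\xi$ | $\infty$ | ✗ | $\infty$ |

*Table 1. Thresholds for $\beta=1$, with $\xi$ an independent uniform sign. PCA misses $v$ in every row.*

**Connection with the correlation exponent.** A finite exponent is sufficient for learning $v$. It even makes learning start strictly earlier than on Gaussian data with the same covariance, where the threshold is $\alpha_\star(1+\beta)$.

A finite exponent is not necessary. The second row of Table 1 is the example of dependent latents with $k^\star=\infty$ singled out in [7]. By item 2, the spike is missed at every $\alpha$ only if the first three conditional moments of $y_v$ given $\lambda$ are those of a standard Gaussian.

These thresholds describe the trained network. They are not information-theoretic limits of the data model.

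## 5 What the test loss measures

Let $\mathcal L=\mathbb E|x-\hat x|^2$ be the loss on a fresh sample. Let $\bar b$ be the expected maximum of $K$ independent standard Gaussians, and put
$$s_0=\tau\sqrt{2\log K},\qquad \Phi^{\rm test}=\mathbb E\log\int\rho_1(y,a/\tau)\,\pi_T(da).$$

**Theorem 5.1 (Test loss and test-time code).** Every minimizer of $\mathcal L_n$ over tied networks satisfies
$$\mathcal L=\mathbb E|x|^2+\big(s_0^2-2s_0\bar b\big)-\Gamma+o_P(1),\tag{9}$$
where
$$\Gamma=2\tau\Phi^{\rm test}-2T(1-1/\tau)\Phi_T .$$
We have $\Gamma>0$ if some direction is learned, and $\Gamma=0$ otherwise. For a fresh sample with latent $y$, the law of $U^\top\hat x$ converges to the law proportional to $\rho_1(y,a/\tau)\,\pi_T(da)$.

The proof is in Appendix C.

The bracket in (9) does not depend on $P$. Once it is subtracted, together with $\mathbb E|x|^2$, the limiting test loss correctly reports whether any structure was learned.

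The raw test loss can mislead. The bracket equals $2(\tau^2-2\tau+o(1))\log K$, and $\tau>2$ for $\alpha\le0.65$. Take $\beta=1$, $k^\star<\infty$ and $0.31\le\alpha\le0.65$. The network has then learned $v$, yet its test loss exceeds that of the zero map by order $\log K$. Conversely, for $\nu=\xi$ the leading coefficient approaches its best value as $\alpha\to\infty$, while $v$ is never learned.

## 6 Conclusion

For wide winner-take-all autoencoders, fitting high-dimensional noise puts an exact price on information about the latents. This reduces a non-convex learning problem to a rate–distortion problem, from which the learned directions, their sample thresholds and the test loss follow.

The analysis has limits. It uses sparse binary activations, isotropic Gaussian noise and a large width. The bound in Theorem 3.1(a) holds for every training algorithm, but the recovery statements concern networks near the global minimum. We do not claim that gradient descent reaches them. Whether efficient training obeys the same principle at a different temperature is open.

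## Appendix A. Details and proofs for the convex problem

### A.1 Proof of Proposition 2.1

The functional $\mathcal F_T$ is weakly lower semicontinuous and its sublevel sets are tight, so it has a minimizer. For any $Q$ and $\pi$,
$$\mathbb E_Q|y-a|^2+2T\,\mathrm{KL}(Q\|P\otimes\pi)=\mathbb E|y|^2-2T\,\mathbb E\log Z_\pi+2T\,\mathrm{KL}(Q\|Q^\pi).$$
Here $\log Z_\pi$ is integrable, since it lies between $-C_\pi(1+|y|)$ and $|y|^2/2T$. The left side is at least $\mathcal F_T(Q)$, with equality when $\pi$ is the second marginal of $Q$. Hence a minimizer $Q$ equals $Q^\pi$, where its second marginal $\pi$ maximizes $\mathbb E\log Z_\pi$. The stated value follows.

By strict concavity of the logarithm, two maximizers have the same $Z_\pi$ $P$-almost everywhere. Since $Z_\pi$ is analytic and $P$ has a density, they have the same $Z_\pi$ everywhere. Gaussian convolution is injective, so the maximizers coincide.

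Condition (6) is necessary, by differentiating along $(1-\epsilon)\pi+\epsilon\delta_a$ and using monotone convergence. It is sufficient because it gives $\mathbb E\log(Z_{\pi'}/Z_\pi)\le\log\mathbb E[Z_{\pi'}/Z_\pi]\le0$ for every $\pi'$. ∎

We also record that $Q_{T'}\to Q_T$ as $T'\downarrow T$. Indeed,
$$\mathcal F_T(Q_{T'})\le\mathcal F_{T'}(Q_{T'})\le\mathcal F_{T'}(Q_T)\to\mathcal F_T(Q_T),$$
so every limit point minimizes $\mathcal F_T$.

### A.2 Proof of Corollary 4.1

For $\pi=\delta_0$ and $a=T\theta$, condition (6) reads $\operatorname{sg}(y)\le T$. This proves the first claim.

Suppose the unit vector $e$ is not learned, so that $\pi_T$ is supported on $e^\perp$. Apply (6) at $a+Tte$ and integrate over $a\sim\pi_T$. This gives $\mathbb Ee^{t\langle e,y\rangle-Tt^2/2}\le1$ for all $t$. ∎

### A.3 Proof of Theorem 4.2

By (6), the optimizer for $y_u$ alone is $\pi^0=\mathcal N(0,(1+\beta-T)_+)$. So $v$ is not learned if and only if $\pi^0\otimes\delta_0$ satisfies (6). For $T\ge1+\beta$, this says $\operatorname{sg}(y)\le T$.

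For $T\le1+\beta$, write $\varphi_s$ for the density of $\mathcal N(0,s)$. Condition (6) at the point $(a,Tt)$ becomes
$$\mathbb E\Big[\frac{\varphi_T(y_u-a)}{\varphi_{1+\beta}(y_u)}\,e^{ty_v}\Big]\le e^{Tt^2/2}.$$
The weight changes the law of $y_u$ to $\mathcal N(a,T)$. Since $\lambda|y_u\sim\mathcal N(\kappa y_u,\kappa)$, it changes the law of $\lambda$ to $\mathcal N(\kappa a,\kappa+\kappa^2T)$. It does not affect the law of $(\nu,z_2)$ given $\lambda$. The condition is therefore $(C_T)$.

If $(C_T)$ holds, so does $(C_{T'})$ for $T'>T$. For $T'\le1+\beta$, this is because the law of $\nu_{a,T'}$ is a mixture of the laws of $\nu_{a',T}$. At $1+\beta$ the two forms of the condition agree, and above that value the claim is clear. By the continuity in A.1, $(C_{T_v})$ holds when $T_v<\infty$. Thus $v$ is learned exactly when $T<T_v$.

**First item.** Condition $(C_{1+\beta})$ forces $\mathbb E\nu_{a,1+\beta}=0$ for all $a$. Injectivity of Gaussian convolution then gives $\mathbb E[\nu|\lambda]=0$. So if $k^\star<\infty$, the condition fails, which means $\operatorname{sg}(y)>1+\beta$. It follows that $T_v=\operatorname{sg}(y)$.

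**Second item.** Here $(C_1)$ holds, so each $\nu_{a,1}$ has all moments, mean zero, and variance at most $\beta_\nu$. Averaging over $a\sim\mathcal N(0,\kappa^2\beta)$ recovers the law of $\nu$. The variance therefore equals $\beta_\nu$ for almost every $a$. For such $a$, expanding $\mathbb Ee^{t\nu_{a,1}}\le e^{\beta_\nu t^2/2}$ at $t=0$ shows that the third moment vanishes. Injectivity of Gaussian convolution gives the three identities.

**Third item.** Under independence, $\nu_{a,T}$ has the law of $\nu$, and $\operatorname{sg}(y)=\max\{1+\beta,\operatorname{sg}(y_v)\}$. Both forms of $(C_T)$ reduce to $1+\operatorname{sg}(\nu)\le T(1+\beta_\nu)$.

**Fourth item.** By A.2, a unit vector $e$ in the kernel of $M_1$ has $\operatorname{Var}\langle e,y\rangle\le1$. The covariance of $y$ is $\operatorname{diag}(1+\beta,1)$, so $e$ is the direction of $v$. This is excluded when $T_v>1$, so $M_1\succ0$. Since $\pi_T\to\pi_1$ as $T\downarrow1$, Fatou's lemma and compactness of the unit circle give $M_T\succ0$ for $T$ near $1$. ∎

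For the second row of Table 1, $y$ is an equal mixture of two centered Gaussians with variances $2$ and $1$ and covariance $\pm1/\sqrt2$. Their common top eigenvalue is $\operatorname{sg}(y)=(3+\sqrt3)/2$. This exceeds $1+\beta$, so it equals $T_v$, and $\alpha_v=\psi(\sqrt3-1)$.

## Appendix B. Proof of Theorem 3.1

Write $\ell=\log K=O(\log d)$ and choose coordinates so that $x=(y,g)$. Matrix norms are Frobenius norms unless marked otherwise. We often use $d=o(n)$ and $K\log n=o(n)$.

### B.1 The lower bound on the loss

Let $Y\in\mathbb R^{n\times r}$ and $G\in\mathbb R^{n\times d}$ collect the data. Let $A$ and $H$ collect the corresponding parts of the reconstructions.

For each assignment $\sigma\in([K]^L)^n$, fix a matrix $E_\sigma\in\mathbb R^{n\times LK}$ with orthonormal columns whose range contains the indicator vectors of all cells. A *cell* is the set of samples for which a given neuron fires. For $L=1$, take column $j$ to be the normalized indicator of cell $j$ whenever that cell is nonempty.

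For fixed $\sigma$, the matrix $\Xi_\sigma=E_\sigma^\top G$ is standard Gaussian. The columns of $A$ and $H$ lie in the range of $E_\sigma$, so
$$\mathcal E=\frac{\|Y-A\|^2}n+\Delta_\sigma+\frac{\|H-E_\sigma\Xi_\sigma\|^2}n,\qquad \Delta_\sigma=2L\tau^2\ell-\frac{\|\Xi_\sigma\|^2}n .\tag{10}$$

Let $\mathbb P_\star$ be the law under which $\sigma$ is uniform and, independently, $\Xi$ has i.i.d. $\mathcal N(0,1+\gamma)$ entries. Call a set $\mathcal B$ of pairs $(\sigma,\Xi)$ *rare* if $\mathbb P_\star(\mathcal B)\le e^{-cn}$ for a fixed $c>0$ and all large $n$.

**Lemma B.1 (First moment).** Let $f$ be bounded and Lipschitz, with $\mathbb E_Pe^{f(y,a)}\le1$ for all $a$. Let $\mathcal B$ be rare with constant $c$, and let $R<\infty$. Uniformly over $\sigma$, and over $A$ with columns in the range of $E_\sigma$ and $\|A\|^2\le Rn$,
$$\frac{\Delta_\sigma}{2T}\ge\int f\,d\hat Q+c\,\mathbf 1_{\mathcal B}(\sigma,\Xi_\sigma)-o_P(1).$$

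*Proof.* The density of $\Xi$ under $\mathbb P_\star$, relative to the standard Gaussian law, is
$$\Lambda(\Xi)=(1+\gamma)^{-LKd/2}e^{\|\Xi\|^2/2T}.$$
We have $Kd/2=n\ell/\alpha+O(\ell)$ and $1+\alpha^{-1}\log(1+\gamma)=\tau^2/T$. Hence
$$K^{-Ln}\Lambda(\Xi_\sigma)=e^{-n\Delta_\sigma/2T+O(\ell)}.$$
For each $\sigma$, take a deterministic $\epsilon\sqrt n$-net of the admissible matrices $A$. It has at most $(1+2\sqrt R/\epsilon)^{rLK}=e^{o(n)}$ points. Since $Y$ and $G$ are independent,
$$\mathbb E\sum_\sigma\sum_{A\in\text{net}}K^{-Ln}\Lambda(\Xi_\sigma)\,e^{cn\mathbf 1_{\mathcal B}+\sum_\mu f(y_\mu,a_\mu)}\le e^{o(n)}\,\mathbb E_\star e^{cn\mathbf 1_{\mathcal B}}=e^{o(n)}.$$
Markov's inequality gives the claim on the nets. Passing to a general $A$ costs at most $\epsilon\operatorname{Lip}(f)$, and $\epsilon$ is arbitrary. ∎

We apply the lemma to $f(y,a)=f_0(y,a)-\log\mathbb E_Pe^{f_0(\cdot,a)}$, with $f_0$ in a countable, uniformly dense set of compactly supported Lipschitz functions. By Jensen's inequality and the Donsker–Varadhan formula, $\sup_f\int f\,dQ\ge I_Q$ for every $Q$ with first marginal $P$.

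Only countably many triples $(f,\mathcal B,R)$ will be used. Convergence in probability can be checked along subsequences, so we may assume that all the error terms vanish almost surely. We may assume the same for the law of large numbers for the $y_\mu$.

Consider networks with $\mathcal E$ bounded above. The lemma with $f=0$ gives $\Delta_\sigma\ge-o(1)$. By (10), $\|A\|^2/n$ is then bounded, so $\hat Q$ is tight. Along any subsequence with $\hat Q\to Q$,
$$\liminf\frac{\|Y-A\|^2}n\ge\mathbb E_Q|y-a|^2,\qquad\liminf\big(\Delta_\sigma-2Tc\,\mathbf 1_{\mathcal B}\big)\ge2TI_Q .\tag{11}$$
This proves part (a). It also shows that $\min\mathcal E\ge\mathcal F_T(Q_T)-o_P(1)$.

### B.2 Planting one cell

Let $m=\lfloor(1-\ell^{-2})n/K\rfloor$, so that $m=\frac{\alpha d}{2\ell}(1+O(\ell^{-2}))$. We write $\mathcal W_1$ for the Wasserstein distance between the laws of two random matrices.

**Lemma B.2 (Quiet planting).** Let $S$ be uniform on a family of $N$ subsets of $[n]$ of size $m$. Assume that
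$$\mathbb P(S\supseteq J)\le(\ell^3/K)^{|J|}\quad\text{for all }J\subseteq[n].\tag{12}$$
Define $\tilde\gamma>0$ by $\frac d2\psi(\tilde\gamma)=\log N-m/\ell$. Let $Z\in\mathbb R^{n\times d}$ and $\theta\in\mathbb R^d$ be standard Gaussian, with $S,Z,\theta$ independent. Then, uniformly over such families, $\tilde\gamma=\gamma+O(\log\ell/\ell)$ and
$$\mathcal W_1\Big(Z+\sqrt{\tilde\gamma/m}\;\mathbf 1_S\theta^\top,\ Z\Big)\le C\sqrt{d/(K\ell^5)} .$$

*Proof.* By (12) and counting, $(K/\ell^3)^m\le N\le\binom nm\le(2eK)^m$. This gives the estimate on $\tilde\gamma$.

For $J\subseteq[n]$ with $|J|=tm$, let $\Lambda_J$ be the density of $Z+\sqrt{\tilde\gamma/m}\,\mathbf 1_J\theta^\top$ relative to the law of $Z$. In terms of the rows $g_\mu$ of its argument,
$$\log\Lambda_J=-\frac d2\log(1+\tilde\gamma t)+\frac{\tilde\gamma}{2m(1+\tilde\gamma t)}\Big|\sum_{\mu\in J}g_\mu\Big|^2 .$$
Put $\omega=t(1-t)$ and $t_0=\ell^{-8}$. Call $J$ *small* if $t\le t_0$, *large* if $t\ge1-t_0$, and *intermediate* otherwise. In the intermediate range,
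$$\binom m{tm}\le e^{Cm\omega\log\ell}=e^{o(d\omega)}.\tag{13}$$

**Step 1: truncation.** Plant $S$, and for $J\subseteq S$ let $D_J=\log\Lambda_J-t\log\Lambda_S$. We have $\mathbb E\log\Lambda_J=\frac d2\psi(\tilde\gamma t)$. Strong convexity of $\psi$ on bounded intervals gives $\mathbb ED_J\le-2c_1d\omega$ for some $c_1>0$.

Each coordinate of $m^{-1/2}\sum_{\mu\in J}g_\mu$ has the form $t\xi+\sqrt\omega\,\eta$. Here $\xi\sim\mathcal N(0,1+\tilde\gamma)$ is the same coordinate for $J=S$, and $\eta$ is an independent standard Gaussian. Up to a constant, $D_J$ is therefore a sum of $d$ independent copies of
$$\frac{\tilde\gamma}{2(1+\tilde\gamma t)}\Big(-\frac{\omega\xi^2}{1+\tilde\gamma}+2t\sqrt\omega\,\xi\eta+\omega\eta^2\Big).$$
The coefficients are $O(\sqrt\omega)$, so Bernstein's inequality yields
$$\mathbb P(D_J-\mathbb ED_J>z)\le\exp\Big(-c\min\Big\{\frac{z^2}{d\omega},\frac z{\sqrt\omega}\Big\}\Big).$$

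Let $\Omega_S$ be the event that the following three conditions hold.

- $D_J\le-c_1d\omega$ for all intermediate $J\subseteq S$. Each $J$ fails with probability at most $e^{-cd\omega}$, and (13) controls the union.
- $D_J\le m/(10\ell)$ for all large $J\subseteq S$. Each $J$ fails with probability at most $e^{-cd}$, and there are at most $2^m=e^{o(d)}$ of them.
- $\log\Lambda_S\le\log N-m/(2\ell)$. The mean is $\log N-m/\ell$, so this fails with probability at most $e^{-cd/\ell^4}$.

Thus $\Omega_S$ has planted probability at least $1-\delta$, with $\delta=e^{-\sqrt d}$. It depends only on the rows in $S$. On $\Omega_S$,
$$\Lambda_J\le N^te^{-c_1d\omega}\quad(J\text{ intermediate}),\qquad\Lambda_J\le Ne^{-2m/(5\ell)}\quad(J\text{ large}).\tag{14}$$

**Step 2: second moment.** Expectations over the matrix are now under the law of $Z$. Let $\bar\Lambda=\mathbb E_S[\Lambda_S\mathbf 1_{\Omega_S}]$. Let $S'$ be an independent copy of $S$, and put $J=S\cap S'$. Integrating out the rows outside $S$ gives
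$$\mathbb E\bar\Lambda^2\le\mathbb E_{S,S'}\,\mathbb E\big[\Lambda_S\mathbf 1_{\Omega_S}\Lambda_J\big].$$
When $J$ is not small, the inner expectation is at most the bound in (14). The probability $q_t$ that $|J|=tm$ satisfies
$$q_t\le\binom m{tm}\min\Big\{(\ell^3/K)^{tm},\ \frac1N\binom n{(1-t)m}\Big\}.$$

For intermediate $t$, use the first entry when $t\le\frac12$ and the second otherwise. The bounds on $N$ give
$$q_tN^t\le\binom m{tm}\,(2e\ell^3/t_0)^{m\min(t,1-t)}=e^{o(d\omega)}.$$
For large $t$, the second entry gives $q_tN\le(2e^2K/t_0^2)^{t_0m}=e^{O(m/\ell^7)}$. Together, these two ranges contribute at most $\delta$.

For small $J$, drop the indicator. Then
$$\mathbb E\Lambda_S\Lambda_J=\mathbb E\Lambda_J^2=(1-\tilde\gamma^2t^2)^{-d/2}\le e^{\varepsilon|J|},\qquad \varepsilon=\tilde\gamma^2t_0d/m=o(1).$$
By (12),
$$\mathbb E_{S'}e^{\varepsilon|S\cap S'|}=\sum_{J\subseteq S}(e^\varepsilon-1)^{|J|}\,\mathbb P(S'\supseteq J)\le(1+2\varepsilon\ell^3/K)^m\le e^{Cd/(K\ell^5)}.$$
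Hence $\mathbb E\bar\Lambda^2\le e^{Cd/(K\ell^5)}+\delta$, while $\mathbb E\bar\Lambda\ge1-\delta$.

**Step 3: transport.** The planted law conditioned on $\Omega_S$ has density $\bar\Lambda/\mathbb E\bar\Lambda$. Its relative entropy with respect to the law of $Z$ is at most
$$\log\mathbb E\bar\Lambda^2-2\log\mathbb E\bar\Lambda\le Cd/(K\ell^5)+4\delta .$$
Talagrand's inequality [24] states that the quadratic Wasserstein distance from any law to the standard Gaussian law is at most $\sqrt{2\,\mathrm{KL}}$. It therefore bounds $\mathcal W_1$ as well. Removing the conditioning changes $\mathcal W_1$ by $O(\sqrt{\delta nd})$, by Cauchy–Schwarz. The terms involving $\delta$ are smaller than any power of $1/d$, which proves the lemma. ∎

### B.3 Attaining the bound

**Step 1: discretization.** Call $Q$ *simple* if $a$ takes finitely many values and depends on $y$ only through its bin $k(y)$ in a finite partition of $\mathbb R^r$.

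Given $Q$ with $\mathcal F_T(Q)<\infty$, quantize $a$, and resample $y$ from $P$ within its bin. For suitable fine partitions this moves $(y,a)$ arbitrarily little in $L^2$. By data processing, it does not increase the mutual information. By part (a) and a diagonal argument, it suffices to treat simple $Q$. We write $q(k,a)$ for the joint law of the bin and the value, and $p(k),\pi(a)>0$ for its marginals.

**Step 2: the cells.** Condition on $Y$. With probability tending to one, bin $k$ contains $n_k=np(k)+O(n^{2/3})$ samples.

In the first group, label the neurons $j<K$ by values $a_j$, using each value $a$ for $K\pi(a)+O(1)$ neurons. Round the numbers $m\,q(k,a_j)/\pi(a_j)$ to integers $m_{kj}$ with $\sum_km_{kj}=m$. Successively for $j=1,\dots,K-1$, form $S_j$ by drawing $m_{kj}$ unused samples uniformly from each bin $k$.

At the end, $(1+o(1))\,p(k)\,n/\ell^2$ samples of bin $k$ remain unused. At every step, a given sample is thus drawn with probability at most $C\ell^2/K$. Sampling without replacement is negatively correlated, so each step satisfies (12) given the past.

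Let $N_j$ be the number of choices at step $j$, which does not depend on the past choices. The product of the $N_j$ is a product of multinomial coefficients. By Stirling's formula,
$$\sum_{j<K}\log N_j=\sum_{k,j}m_{kj}\log\frac{n_k}{m_{kj}}+o(n)=n\ell-nI_Q+o(n).$$
Let $\gamma_j$ be the value of $\tilde\gamma$ at step $j$. Since $\psi'(\gamma)=1/T$,
$$\gamma_j=\gamma+T\big(\psi(\gamma_j)-\alpha\big)+O(\log^2\ell/\ell^2).$$
Summing over $j$ gives
$$d\sum_{j<K}(1+\gamma_j)=2n\tau^2\ell-2nTI_Q+o(n).\tag{15}$$

Construct the other groups independently in the same way, with a single bin and the single label $0$. For them, (15) holds with $I_Q$ replaced by $0$. Denote the cells and strengths of group $i$ by $S_{ij}$ and $\gamma_{ij}$.

**Step 3: the coupling.** With independent standard Gaussian $Z$ and $\theta_{ij}$, put
$$G'=Z+\sum_{i,j}\sqrt{\gamma_{ij}/m}\;\mathbf 1_{S_{ij}}\theta_{ij}^\top .$$
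Add the terms one at a time, and apply Lemma B.2 conditionally on the earlier ones. The distance $\mathcal W_1$ is invariant under a common translation and convex under mixtures. The triangle inequality therefore gives $\mathcal W_1(G',Z)\le CL\sqrt{Kd/\ell^5}$.

We can thus realize the cells and $G'$ jointly with the true noise $G$, keeping their joint law given $Y$, so that
$$\|G-G'\|=O_P\big(\sqrt{Kd/\ell^5}\big).\tag{16}$$

**Step 4: the captured noise.** Let $\Pi_i$ be the projector onto the span of the $\mathbf 1_{S_{ij}}$, $j<K$. Let $\Pi$ project onto the sum of these spans. Applying $2t-t^2\le1$ to the eigenvalues of $\sum_i\Pi_i$ gives
$$\operatorname{rank}\Pi\ge L(K-1)-\sum_{i\ne i'}\operatorname{Tr}\Pi_i\Pi_{i'} .$$
For $i\ge2$, exchangeability gives $\mathbb E\Pi_i\preceq\frac1n\mathbf 1\mathbf 1^\top+\frac K{n-1}\mathrm{Id}$. By independence, each trace has mean at most $1+K^2/(n-1)=o(n/d)$.

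Given the cells, $\|\Pi G'\|^2$ has mean $d(\operatorname{rank}\Pi+\sum_{i,j}\gamma_{ij})$ and variance $O(Kd)$. By (16), replacing $G'$ by $G$ changes it by $O_P(Kd\,\ell^{-5/2})=o_P(n)$. With (15), we obtain
$$\|\Pi G\|^2\ge2nL\tau^2\ell-2nTI_Q-o_P(n).$$

**Step 5: the network.** In each group, send the unused samples to neuron $K$, with weight zero. Give the other neurons their labels as latent parts, and choose their noise parts so that $H=\Pi G$.

The samples of bin $k$ that receive label $a$ form a uniform subset of that bin, of size $(q(k,a)+o(1))n$. The law of large numbers gives $\hat Q\to Q$ and $\|Y-A\|^2/n\to\mathbb E_Q|y-a|^2$. Hence $\mathcal E\le\mathcal F_T(Q)+o_P(1)$, which proves part (b).

### B.4 Minimizers

Part (b) with $Q=Q_T$, together with B.1, proves (7).

Suppose now that $\mathcal E\to\mathcal F_T(Q_T)$. By (10), (11) and uniqueness, $\hat Q\to Q_T$ and $\|Y-A\|^2/n\to\mathbb E_{Q_T}|y-a|^2$. Moreover, for each rare set $\mathcal B$,
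$$\|H-E_\sigma\Xi_\sigma\|^2=o_P(n),\qquad \mathbb P\big((\sigma,\Xi_\sigma)\in\mathcal B\big)\to0 .\tag{17}$$
The second moments of $y$ and $y-a$ under $\hat Q$ converge, so $|a|^2$ is uniformly integrable and $A^\top A/n\to M_T$.

Since $K+d=o(n)$, Gaussian concentration shows that $\{\|\Xi\|_{\rm op}>\epsilon\sqrt n\}$ is rare for each $\epsilon>0$. By (17), $\|H\|_{\rm op}=o_P(\sqrt n)$, and (8) follows.

**Tied networks.** Take $L=1$ and the network of B.3 for a simple $Q$. The noise part $h_j$ of neuron $j<K$ is the mean of the rows of $G$ over $S_j$. The corresponding mean $h_j'$ for $G'$ is $\mathcal N(0,(1+\gamma_j)\mathrm{Id}/m)$. Hence
$$\mathbb E\big(|h_j'|-s_0\big)^2=O(\log^2\ell/\ell+1/m),\qquad \frac mn\sum_j|h_j-h_j'|^2\le\frac{\|G-G'\|^2}n=o_P(1).$$
Rescaling $h_j$ so that $|w_j|=s_0$ raises the loss by
$$\frac mn\sum_j\Big(|h_j|-\sqrt{s_0^2-|a_j|^2}\Big)^2=o_P(1).$$
Set $w_K=-w_1$, and send each unused sample to the nearer of $\pm w_1$. This raises the loss by at most $O(s_0^2/\ell^2)=o(1)$. With equal norms, hardmax selects the nearest weight, so using it can only lower the loss. Approximating $Q_T$ by simple laws proves (7) for tied networks. ∎

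## Appendix C. Proof of Theorem 5.1

As in B.1, we argue almost surely along subsequences.

**Step 1: geometry of the weights.** Optimality in $s$ gives $\mathcal L_n=\frac1n\sum_\mu|x_\mu|^2-s^2$. By (7),
$$s^2=s_0^2+2T\Phi_T+o(1).\tag{18}$$
Write $w_j=(a_j,h_j)$, and let $m_j$ be the size of cell $j$. The set $\{\sum_j|m_j/n-1/K|>\epsilon\}$ has $\mathbb P_\star$-probability at most $2^Ke^{-n\epsilon^2/2}$, so it is rare. By (17), the cells are asymptotically balanced, and $\frac1K\sum_j\delta_{a_j}\to\pi_T$.

Let $\mathcal T$ be the set of $K\times d$ matrices whose rows have squared norms $(1+\gamma)d(1\pm d^{-1/3})$ and pairwise cosines at most $d^{-1/3}$ in absolute value. We have $\mathbb P_\star(\mathcal T)\to1$. By Gaussian concentration, being farther than $\epsilon\sqrt n$ from $\mathcal T$ is rare. By (17), some matrix in $\mathcal T$ has rows $\xi_j'$ with
$$\sum_j|\sqrt{m_j}\,h_j-\xi_j'|^2=o(n).$$
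Let $e_j$ and $e_j'$ be unit vectors along $h_j$ and $\xi_j'$. For all but $o(K)$ neurons, $m_j\sim n/K$ and $|h_j-\xi_j'/\sqrt{m_j}|=o(1)$, uniformly. For these *regular* neurons, the angle between $e_j$ and $e_j'$ is $o(\ell^{-1/2})$.

**Step 2: the winner on a fresh sample.** Fix $y$. Let $b$ be the upper $1/K$ quantile of $\mathcal N(0,1)$, so that $s/b\to\tau$. Put
$$\zeta_j=b\big(\langle w_j,x\rangle/s-b\big).$$
By Cauchy–Schwarz, $\langle w_j,x\rangle/s\le(|y|^2+\langle e_j,g\rangle^2)^{1/2}$. Hence $\zeta_j\le(|y|^2+\langle e_j,g\rangle^2-b^2)/2$. For every neuron and every $z\ge|y|^2/2-b^2/4$, it follows that
$$\mathbb P(\zeta_j>z\,|\,y)\le Ce^{|y|^2/2-z}/K .\tag{19}$$
We may therefore discard the irregular neurons. We may also discard those with $|a_j|>R$, letting $R\to\infty$ at the end.

For the remaining neurons and fixed $z$, the event $\zeta_j>z$ is the event $\langle e_j,g\rangle>t_j$, where
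$$t_j=b+\frac{z-\log\rho_1(y,a_j/\tau)+o(1)}b .$$
Its probability is $(1+o(1))\,e^{-z}\rho_1(y,a_j/\tau)/K$.

By Rice's formula, two standard Gaussians at angle $\vartheta$ lie on opposite sides of a level $t$ with probability at most $\vartheta e^{-t^2/2}/\pi$. Since $e^{-t_j^2/2}=O(b/K)$, replacing every $e_j$ by $e_j'$ costs $o(1)$ in total.

We now use the normal comparison lemma [25, Theorem 4.2.1]. For standard Gaussians with correlations at most $\delta\le\frac12$ in absolute value, the probability that all stay below their levels $t_j$ differs from its value under independence by at most
$$\delta\sum_{i<j}e^{-(t_i^2+t_j^2)/(2+2\delta)}.$$
With $\delta=d^{-1/3}$, this is $O(\ell d^{-1/3})=o(1)$.

Let $D$ be a $\pi_T$-continuity set. Applying the above with one value of $z$ on $D$ and another on $D^c$ shows that the maxima of $\zeta_j$ over $a_j\in D$ and over $a_j\notin D$ converge to independent Gumbel variables. Their locations are $\log\int_D\rho_1(y,a/\tau)\,\pi_T(da)$ and the same expression for $D^c$. This gives the stated law of $U^\top\hat x$.

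**Step 3: the expected loss.** Let $\zeta=\max_j\zeta_j$. Its upper tail is controlled by (19). Given $y$, it is a convex function of $g$, so its distribution function is log-concave by Prékopa's theorem. Convergence of this function at two points then gives a uniform exponential bound on the lower tail. With $c_E$ denoting Euler's constant,
$$\mathbb E[\zeta\,|\,y]\to c_E+\log\int\rho_1(y,a/\tau)\,\pi_T(da).$$

By (19), $\mathbb E[\zeta|y]\le|y|^2/2+C$. For a lower bound, restrict the maximum to neurons with $a_j$ in a fixed continuity ball of positive $\pi_T$-mass. At $y=0$ this maximum has bounded mean, by the same argument, and it is Lipschitz in $y$ with a bounded constant. Thus $\mathbb E[\zeta|y]\ge-C(1+|y|)$.

Dominated convergence gives $\mathbb E\zeta\to c_E+\Phi^{\rm test}$. Since $b(\bar b-b)\to c_E$,
$$\mathcal L=\mathbb E|x|^2+s^2-2s\big(b+\mathbb E\zeta/b\big)=\mathbb E|x|^2+s^2-2s\bar b-2\tau\Phi^{\rm test}+o(1).$$
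By (18), $s^2-2s\bar b=s_0^2-2s_0\bar b+2T(1-1/\tau)\Phi_T+o(1)$. This proves (9).

**Step 4: the sign of $\Gamma$.** If $\pi_T=\delta_0$, then $\Gamma=0$. Otherwise $\Phi_T>0$, by uniqueness of the maximizer.

Rescaling $a$ does not change the mutual information, so optimality of $Q_T$ gives $\mathbb E\langle a,y\rangle=\mathbb E|a|^2=\operatorname{Tr}M_T$. Proposition 2.1 and the Gibbs variational inequality then give
$$\Phi_T=\frac{\operatorname{Tr}M_T}{2T}-I_{Q_T},\qquad\Phi^{\rm test}\ge\Big(\frac2\tau-\frac1{\tau^2}\Big)\frac{\operatorname{Tr}M_T}2-I_{Q_T}.$$

The inequality $\log(1+\gamma)>\gamma/(1+\gamma)$ is equivalent to $\tau>T$. Next, write $1+\gamma=(1+t)^2$ with $t>0$. Then $\alpha=t^2+2\psi(t)\ge t^2$, so
$$0<1-\frac1\tau\le\frac1{\sqrt{1+\gamma}} .$$
Squaring gives $2/\tau-1/\tau^2\ge1/T$, and hence $\Phi^{\rm test}\ge\Phi_T$. We conclude that
$$\Gamma\ge2\big(\tau-T+T/\tau\big)\Phi_T>0 .\qquad∎$$
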